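# The Exact Value of Labeled and Unlabeled Data in Sparse Gaussian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many unlabeled points is one label worth, when only a few of many features separate two classes? We answer this question, including the leading constants, for a mixture of two spherical Gaussians with a sparse mean. With unlimited computation, we determine the threshold at which the classification error jumps from that of random guessing to the Bayes error, and the threshold for exact feature selection. Both are described by linear constraints on the two sample sizes. For efficient learning, we identify an explicit number $n^*$ of unlabeled points that decays exponentially with the number of labels. A self-training algorithm recovers the optimal classifier from $(1+\varepsilon)n^*$ points in almost linear time. With $(1-\varepsilon)n^*$ points, every low-degree polynomial of the unlabeled data fails, even if it depends arbitrarily on the labeled data.

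## 1 Introduction

The relative value of labeled and unlabeled samples is one of the oldest questions in Semi-Supervised Learning (SSL) [1]. In high dimensions it has a statistical side and a computational side, because an unlabeled sample may hold information that no known efficient method can extract. A basic model with both features is a mixture of two Gaussians in $\mathbb R^p$ whose means differ in $k\ll p$ coordinates.

Azar and Nadler [2] asked for the statistical and computational limits of SSL in this model. They gave a necessary condition for exact support recovery, an efficient algorithm for one parameter region, and evidence of hardness for another. The statistical thresholds remained undetermined, and the two computational bounds were a power of $p$ apart.

We locate all three thresholds up to a factor $1+o(1)$. Suppose there are $L$ labeled and $n$ unlabeled points, and the signal strength is $\lambda$. For explicit functions $J$ and $q$, classification becomes possible at
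$$L\lambda/2+nJ(\lambda)=k\log(p/k).$$
Exact feature selection additionally requires
$$\lambda\big(L+nq(\lambda)\big)/2>k\big(\sqrt{\log p}+\sqrt{\log k}\big)^2 .$$
The computational threshold has two regimes. In the one with fewer labels it is
$$n^*=(1+o(1))\,\frac{2p}{\lambda^2}\exp\Big(-1-\frac{\lambda L}{k}\Big).\tag{1}$$
Our computational lower bound concerns low-degree polynomials, a standard proxy for efficient algorithms. It is not a lower bound against all polynomial-time algorithms. Table 1 compares the results with [2].

| | Azar and Nadler [2] | This work |
|---|:-:|:-:|
| Sharp statistical threshold, classification | × | ✓ |
| Sharp statistical threshold, exact recovery | × | ✓ |
| Low-degree bound for estimation | × | ✓ |
| Gap in $n$ between algorithm and low-degree bound | power of $p$ | $1+o(1)$ |

*Table 1: Guarantees for semi-supervised sparse Gaussian classification.*

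Sections 1.1 and 1.2 fix the model and discuss earlier work. Section 2.1 gives the statistical thresholds, Section 2.2 the algorithm, and Section 2.3 the matching lower bound. Section 3 concludes, and all proofs are in the appendices.

### 1.1 Notations

Fix $\lambda>0$, $\alpha\in(0,1)$ and $\beta>0$, and let $p\to\infty$ with $k=\Theta(p^\alpha)$. Put $a\triangleq\lambda/k$. For $v\in\{0,\pm1\}^p$, let $|v|$ be its number of nonzero entries. The unknown signal belongs to
$$\mathcal V\triangleq\big\{v\in\{0,\pm1\}^p:\ \big||v|-k\big|\le k^{2/3}\big\}.$$
An example is a pair $(x,y)$, where $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\sqrt a\,v,I_p)$. The parameters $k$ and $\lambda$ are known. The Bayes error tends to $\Phi(-\sqrt\lambda)$, where $\Phi$ is the standard normal distribution function.

The dataset $\mathcal D$ consists of a labeled part $\mathcal D_{\rm l}$ of size $L$ and an unlabeled part of size $n$. As in [2], we assume
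$$s\triangleq aL=2\beta\log p+O(1).$$
The letter $g$ denotes a standard Gaussian variable or vector. The labeled part has the sufficient statistic
$$z^0\triangleq L^{-1/2}\sum_i y_ix_i=\sqrt s\,v+g.$$
The unlabeled points are the rows $X_t$ of $X=\sqrt a\,yv^\top+Z$, where $Z$ has independent standard Gaussian entries. We write w.h.p. for "with probability $1-o(1)$".

Let $\sigma(x)\triangleq1/(1+e^{-x})$, and define
$$q(t)\triangleq\mathbb E\tanh(t+\sqrt t g),\qquad J(t)\triangleq\mathbb E\log\cosh(t+\sqrt tg)-t/2 .$$
The function $q(t)$ is the second moment of $\mathbb E[y\mid\sqrt t\,y+g]$. Hence it is nondecreasing and equals $\mathbb E\tanh^2(t+\sqrt tg)$. Since $\tanh$ is odd and 1-Lipschitz, $q(t)\le t$. Gaussian integration by parts gives $J'=q/2$, so $J$ is convex with $J(0)=0$.

### 1.2 Background and Related Works

For dense Gaussian mixtures, the semi-supervised Bayes risk is computed in [3] and minimax rates are given in [4]. For sparse mixtures without labels, statistical rates are studied in [5] and computational limits in [6]. With labels only, the problem reduces to sparse normal means, whose detection boundary [7, 8] and exact recovery boundary [9] are known.

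The closest work is [2]. For $n=\nu k\log p$, it shows that exact support recovery fails with non-vanishing probability when $\beta+\nu\min\{\lambda,\lambda^2\}/2<1$. For $\alpha<1/2$ and $n\asymp k^\gamma$ with $1<\gamma<2$, it gives an efficient algorithm when $\beta>1-\gamma\alpha$, and a low-degree testing bound when $\beta<1/2-\alpha$. It conjectures that the region in between is hard.

All-or-nothing transitions are known in sparse regression [10] and sparse tensor PCA [11]. We deduce the "nothing" phase from the "all" phase, an idea used by Niles-Weed and Zadik [12].

The factor $1/e$ in message-passing thresholds appears for planted cliques [13], planted submatrices [14], and a single community with side information [15]. In our problem the side information grows with $p$, and the constant becomes $1/(e\kappa)$ for an explicit $\kappa\le1$. Our algorithms withhold blocks of data, as in the clean-up step of [14]. The efficient one does so along a self-avoiding computation tree, in the spirit of [16].

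Low-degree estimation bounds were introduced in [17], and dual certificates for them in [18]. For the spiked Wigner model, low-degree polynomials are known not to beat message passing at constant degree [19], at small polynomial degree [20], and at every sublinear degree [21]. Our certificate is of the kind used by Fu, Jones, Sohn and Wein [21]: its coefficients depend on the signal, and it is expanded over exploration histories. We prove the version we need in full. It is non-asymptotic and allows side information, polynomial sparsity and very unequal dimensions.

## 2 Proposed Framework

### 2.1 Statistical Limits: All vs. Nothing

The statistical transitions occur when $n$ is of order $k\log p$.

**Definition 1.** For $n=(\nu+o(1))k\log p$ with $\nu\ge0$, let
$$A_1\triangleq\beta+\nu J(\lambda),\qquad A_2\triangleq\beta+\nu\lambda q(\lambda)/2 .$$

**Theorem 1 (Statistical Thresholds).**

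1. *If $A_1>1-\alpha$, there is an estimator with $\|\hat v-v\|^2=o(k)$ w.h.p., uniformly over $\mathcal V$. The error of $x\mapsto\operatorname{sign}\langle\hat v,x\rangle$ then tends to the Bayes error.*
2. *If $A_1<1-\alpha$ and $v$ is uniform on $\{|v|=k\}$, every learned classifier has expected error $1/2-o(1)$.*
3. *If $A_1>1-\alpha$ and $A_2>(1+\sqrt\alpha)^2$, there is an estimator with $\hat v=v$ w.h.p., uniformly over $\mathcal V$.*
4. *If $A_1<1-\alpha$ or $A_2<(1+\sqrt\alpha)^2$, every support estimator $\hat\Omega$ satisfies $\min_{|v|=k}\mathbb P_v(\hat\Omega=\operatorname{supp}v)\to0$.*

The proof is in Appendix A. For classification, one label is therefore worth $\lambda/(2J(\lambda))$ unlabeled points.

Neither condition in part 3 implies the other. The second is the stronger one when $\nu=0$. The first is the stronger one when $\alpha<1/9$ and both $\beta$ and $\lambda$ are small, because $\lambda q(\lambda)/2\sim2J(\lambda)$ as $\lambda\to0$.

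### 2.2 Efficient Self-Training

When $\beta>1-\alpha$, the labels alone suffice for classification. From now on, assume $\beta<1-\alpha$. The next quantity measures the effective number of relevant features that are revealed at signal-to-noise ratio $S$.

**Definition 2.** Let $h\triangleq\log\frac{2(p-k)}{k}$ and $r\triangleq\frac{1-\alpha-\beta}{2\beta}$. Define
$$M(S)\triangleq k\,\mathbb E\,\sigma\big(S/2-h+\sqrt Sg\big),\qquad \kappa\triangleq\min\Big\{1,\frac{r(1+r)}2\Big\},$$
and
$$n^*\triangleq\frac{k^2}{e\kappa\lambda^2M(s)} .$$

**Lemma 1.** *Let $U\triangleq(\log p)^{1/3}$. Uniformly over $0\le u\le U$,*
$$M(s+u)=(1+o(1))e^{\kappa u}M(s).$$
*Moreover,*
$$M(s)=(1+o(1))\times\begin{cases}k^2e^s/(2p),&r>1,\\ k^2e^s/(4p),&r=1,\\ \dfrac{k}{\sin(\pi r)}\sqrt{\dfrac{\pi}{2s}}\;e^{-(h-s/2)^2/(2s)},&r<1.\end{cases}$$

The proof is in Appendix B. The case $r>1$ gives (1). In general $M(s)=p^{\chi+o(1)}$, where
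$$\chi=\begin{cases}2\alpha-1+2\beta,&\beta\le(1-\alpha)/3,\\ \alpha-(1-\alpha-\beta)^2/(4\beta),&\beta\ge(1-\alpha)/3.\end{cases}$$
We always have $\chi<\alpha$. Also, $\chi>0$ exactly when $\beta>\beta_0$, where $\beta_0=(1-\sqrt\alpha)^2$ for $\alpha\le1/4$ and $\beta_0=\max\{0,1/2-\alpha\}$ otherwise. This is the detection boundary of [7, 8].

The algorithm alternates between soft feature weights and soft pseudo-labels. To reach the exact constant, every round must use almost all of the data. To keep the noise independent, each recursive call ignores the few data blocks that belong to its ancestors. The weights are computed by
$$\psi_S(z)\triangleq\sigma(\sqrt Sz-S/2-h)-\sigma(-\sqrt Sz-S/2-h),$$
applied entrywise.

---

**Algorithm 1: Self-Avoiding Self-Training**

*Input:* $z^0$, $X$, and $\varepsilon\in(0,1]$.

Keep $n=\lceil(1+\varepsilon)n^*\rceil$ rows and let $B=\lceil\log p\rceil$. Form $B$ disjoint row blocks of size $n_0=\lfloor n/B\rfloor$. Assign each column independently and uniformly to one of $B$ column blocks.

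Set $u_0=0$ and $u_l=\min\{U,(1+\varepsilon/2)^{l-1}/(e\kappa)\}$ for $l\ge1$. Let $l_*$ be the first index with $u_{l_*}=U$.

Below, $I$ is a row block, $C$ is a column block, and $F$ is a set of forbidden blocks.

- **Weights**$(C,F,l)$: return $\psi_{s+u_l}(z)$, where $z=z^0_C$ if $l=0$, and otherwise
$$z=\frac{\sqrt s\,z^0_C+\sqrt{u_l}\ \mathrm{Score}(C,F,l)}{\sqrt{s+u_l}}.$$
- **Score**$(C,F,l)$: with $\mathcal R$ the set of row blocks outside $F$, return
$$|\mathcal R|^{-1/2}\sum_{I\in\mathcal R}X_{IC}^\top\ \mathrm{Labels}(I,F\cup\{C\},l-1).$$
- **Labels**$(I,F,l)$: return the unit vector in the direction of
$$\sum_{C\notin F}X_{IC}\ \mathrm{Weights}(C,F\cup\{I\},l).$$

*Output:* For every $C$, compute $\mathrm{Score}(C,\emptyset,l_*+1)$. Let $\hat v_j$ be the sign of its $j$th entry if that entry exceeds $2\sqrt{\log p}$ in absolute value, and $0$ otherwise.

---

**Theorem 2 (Efficient Recovery).** *Assume $\beta_0<\beta<1-\alpha$, fix $\varepsilon\in(0,1]$, and let $n\ge(1+\varepsilon)n^*$. Then Algorithm 1 returns $\hat v=v$ w.h.p., uniformly over $\mathcal V$. It uses $(n+L)p^{1+o(1)}$ arithmetic operations.*

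The proof is in Appendix A. One consequence is that the conjecture of [2] is false, because $n^*=p^{2\alpha-\chi+o(1)}$ and $2\alpha-\chi<1-\beta$. For example, when $\alpha=0.4$ and $\gamma=7/4$, the conjecture predicts hardness for $0.1<\beta<0.3$. Algorithm 1 succeeds for every $\beta>0.15$ in this interval.

### 2.3 Hardness Guarantees

We now show that low-degree methods cannot improve the constant in $n^*$. As is usual for such bounds [17, 18], we take a product prior. The entries $v_j$ are independent, and equal each of $\pm1$ with probability $k/(2p)$ and $0$ otherwise. Then $v\in\mathcal V$ w.h.p., so Theorem 2 applies to this prior.

Append a test point to $X$ as row $0$, with hidden label $y_0$.

**Definition 3.** Let $\mathcal F_D$ be the set of square-integrable functions $f(\mathcal D_{\rm l},X)$ that are polynomials of degree at most $D$ in $X$ for each fixed $\mathcal D_{\rm l}$. For a target variable $x$, let
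$$\mathrm{Corr}^2_D(x)\triangleq\sup_{0\ne f\in\mathcal F_D}\frac{(\mathbb E fx)^2}{\mathbb Ef^2\ \mathbb Ex^2}.$$

The smallest mean squared error in $\mathcal F_D$ is $(1-\mathrm{Corr}_D^2(x))\,\mathbb Ex^2$. The targets $y_0$, $v_1$ and $v_1^2$ correspond to classification, estimation and feature selection.

**Theorem 3 (Matching Lower Bound).** *Assume $\beta_0<\beta<1-\alpha$, fix $\varepsilon>0$, and let $n\le(1-\varepsilon)n^*$. If $D=o(k^2/n^*)$, then*
$$\max\big\{\lambda^{-1}\mathrm{Corr}^2_D(y_0),\ \mathrm{Corr}^2_D(v_1),\ \mathrm{Corr}^2_D(v_1^2)\big\}\le(e+o(1))\frac{M(s)}k .$$
*The right side equals $p^{\chi-\alpha+o(1)}$ and tends to zero.*

Appendix A derives this from a non-asymptotic bound, Theorem A.1. The permitted degree is a power of $p$, since $k^2/n^*=p^{\chi+o(1)}$.

Together with Lemma 1, Theorems 2 and 3 give the computational value of a label: every $k/\lambda$ additional labels divide the required number of unlabeled points by $e^\kappa$.

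## 3 Conclusions

We determined the statistical thresholds for classification and exact feature selection in semi-supervised sparse Gaussian mixtures. Above the detection boundary $\beta_0$, we also gave an almost linear-time algorithm and a low-degree lower bound that agree in the leading constant. Statistically, a label is worth a constant number of unlabeled points. At the computational threshold it is worth $\kappa an^*=p^{\alpha-\chi+o(1)}$ of them.

Our results assume equal nonzero magnitudes and known $k$ and $\lambda$. Exact constants for unequal magnitudes, and hardness at $n^*$ for models of computation other than low-degree polynomials, remain open.

## A Auxiliary Theorems and Proofs

### Proof of Theorem 1

The log-likelihood ratio of a candidate $w\in\{0,\pm1\}^p$ against the zero signal is
$$\Lambda(w)\triangleq\sqrt s\langle w,z^0\rangle-\frac{s|w|}2+\sum_{t=1}^n\Big[\log\cosh\big(\sqrt a\langle w,X_t\rangle\big)-\frac{a|w|}2\Big].\tag{2}$$

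**Part 1.** Apply Lemma B.1 with $\varphi=1$. The error of the resulting classifier is $\Phi(-\sqrt a\langle\hat v,v\rangle/\|\hat v\|)$, which tends to $\Phi(-\sqrt\lambda)$ in probability.

**Part 2.** Represent each labeled example by $W=yx\sim\mathcal N(\sqrt av,I)$. Its label is independent of $(W,v)$ and can be dropped. Fix $\eta>0$ and add labeled examples $W_1,\dots,W_{L'}$, where
$$L'=\big\lceil2(1-\alpha-A_1+\eta)k\log p/\lambda\big\rceil .$$
Call the enlarged dataset $\mathcal D'$. By part 1, it determines $v$ up to $o(k)$ coordinates w.h.p. Hence the conditional entropy of $v$ given $\mathcal D'$ is $o(k\log p)$, and the mutual information is
$$I(v;\mathcal D')=(1-\alpha+o(1))k\log p.$$

Let $\mathbb P_v$ be the law of $\mathcal D'$ given $v$, let $\mathbb P$ be its marginal law, and let $\mathbb Q$ be its law under the zero signal. Then
$$I(v;\mathcal D')+\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E\,\mathrm{KL}(\mathbb P_v\|\mathbb Q)=(L+L')\lambda/2+nJ(\lambda).$$
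The right side is $(1-\alpha+\eta+o(1))k\log p$. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le(\eta+o(1))k\log p$.

Define
$$\Delta_i\triangleq\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W_i\mid\mathcal D,W_1,\dots,W_{i-1})\,\big\|\,\mathcal N(0,I)\big).$$
Convexity and exchangeability give $\Delta_i\ge\Delta_1$. By the chain rule, $L'\Delta_1\le\mathrm{KL}(\mathbb P\|\mathbb Q)$, so
$$\limsup\Delta_1\le\frac{\lambda\eta}{2(1-\alpha-A_1)}.$$
Since $\Delta_1$ does not depend on $\eta$, it tends to zero.

A test example has the form $(yW_1,y)$ with $y$ an independent sign. If $W_1$ were standard Gaussian and independent of $\mathcal D$, every classifier would have error exactly $1/2$. By Pinsker's inequality, the actual expected error differs from $1/2$ by at most $\sqrt{\Delta_1/2}$.

**Part 3.** Assign the columns independently and uniformly to $B$ blocks, where $B$ is now a constant. Put $\varphi=1-1/B$. Choose $B$ large and $\eta>0$ small so that
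$$\beta+\nu J(\varphi\lambda)/\varphi>1-\alpha,\qquad \beta+\nu\lambda q(\varphi\lambda)/2>(1+\sqrt\alpha+2\eta)^2.$$
Fix a block $C$, and let $v'$ be $v$ with its entries in $C$ set to zero. W.h.p. $|v'|=(\varphi+o(1))k$. Applied to the columns outside $C$, Lemma B.1 gives an estimate $\hat v'$ that differs from $v'$ in $o(k)$ coordinates w.h.p.

Let $b_t=\tanh(\sqrt a\langle\hat v',X_t\rangle)$ and $b_t^*=\tanh(\sqrt a\langle v',X_t\rangle)$. By the Gaussian operator norm bound and a union bound, w.h.p. every submatrix of $X$ with $k$ columns has norm at most
$$\sqrt{n\lambda}+\sqrt n+\sqrt k+2\sqrt{k\log p}=O(\sqrt{k\log p}).$$
Hence $\|b-b^*\|\le\sqrt a\|X(\hat v'-v')\|=o(\sqrt{k\log p})$. By the law of large numbers for $b^*$, both $\langle b,y\rangle$ and $\|b\|^2$ equal $nq(\varphi\lambda)+o(k\log p)$ w.h.p.

The vector $b$ is independent of all noise in block $C$. Therefore
$$\frac{\sqrt L\,z^0_C+X_{\cdot C}^\top b}{\sqrt{L+\|b\|^2}}=\omega v_C+g,\qquad \omega=\frac{\sqrt a\,(L+\langle b,y\rangle)}{\sqrt{L+\|b\|^2}},$$
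and w.h.p. $\omega\ge(1+\sqrt\alpha+2\eta)\sqrt{2\log p}$. Keep the signs of the entries that exceed $(1+\eta)\sqrt{2\log p}$ in absolute value. Given this bound on $\omega$, the probability of any error is at most $p^{1-(1+\eta)^2}+kp^{-(\sqrt\alpha+\eta)^2}=o(1)$. Repeat for all $B$ blocks.

**Part 4.** First suppose $A_1<1-\alpha$, and use the prior of part 2. A distribution with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I)$. Thus
$$\mathbb E\|\mathbb E[v\mid\mathcal D]\|^2\le2\Delta_1/a=o(k).$$
We may assume $|\hat\Omega|=k$. Let $\hat v$ equal $\operatorname{sign}(z^0)$ on $\hat\Omega$ and zero elsewhere. Cauchy–Schwarz gives $\mathbb E\langle\hat v,v\rangle=o(k)$, while
$$\mathbb E\langle\hat v,v\rangle\ge\mathbb E|\hat\Omega\cap\operatorname{supp}v|-2k\Phi(-\sqrt s).$$
So the expected overlap is $o(k)$, and exact recovery has probability $o(1)$.

Now suppose $A_2<(1+\sqrt\alpha)^2$. Take $v$ uniform among the vectors in $\{0,1\}^p$ with $|v|=k$. Maximum likelihood is optimal for this prior. It suffices to find, w.h.p., indices $j\in\operatorname{supp}v$ and $j'\notin\operatorname{supp}v$ whose exchange increases $\Lambda$.

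Let $R_t=\sqrt a\langle v,X_t\rangle$, and let $P$ be the projection orthogonal to $v$. Then $X_t=R_t\sqrt a\,v/\lambda+PZ_t$, with $PZ_t$ independent of $R_t$. Decomposing $z^0$ in the same way gives
$$\Gamma\triangleq\sqrt s\,z^0+\sqrt a\sum_t\tanh(R_t)X_t=c_1v+c_2Pg.$$
Since $\mathbb E[y_t\mid R_t]=\tanh R_t$, we have $\mathbb E[R_t\tanh R_t]=\lambda$. Hence w.h.p.
$$c_1=s+an+o(\log p),\qquad c_2^2=s+a\sum_t\tanh^2R_t=(2A_2+o(1))\log p .$$
Choose $j$ to minimize $g_j$ on the support, and $j'$ to maximize $g_{j'}$ off it. W.h.p. $g_{j'}-g_j=(1+\sqrt\alpha+o(1))\sqrt{2\log p}$ and $\|Pg-g\|_\infty=o(1)$.

By Taylor's theorem, the exchange changes $\Lambda$ by
$$\Gamma_{j'}-\Gamma_j+\frac a2\sum_t\frac{(X_{tj'}-X_{tj})^2}{\cosh^2R_t}+O\Big(na^{3/2}\max_{t,i}|X_{ti}|^3\Big).$$
The remainder is $o(1)$ w.h.p. For a fixed pair of indices and given $(R_t)_t$, the differences $X_{tj'}-X_{tj}$ are independent Gaussians with means $-R_t\sqrt a/\lambda$ and variance $2-1/k$. By Bernstein's inequality, w.h.p. the quadratic term is within $O(a\sqrt{n\log p}+a\log p)=o(1)$ of its conditional mean, simultaneously for all pairs. That mean is $an(1-q(\lambda))+o(\log p)$ w.h.p. The total change is therefore
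$$2\sqrt{A_2}\,\big(1+\sqrt\alpha-\sqrt{A_2}+o(1)\big)\log p>0.\qquad\blacksquare$$

### Proof of Theorem 2

We have $l_*=O(\log\log p)$. Thus every forbidden set has size $O(l_*)=o(B)$, and there are $B^{O(l_*)}=p^{o(1)}$ calls. This gives the running time.

Condition on $y$ and on the partition. W.h.p. every column block has $(1+o(1))k/B$ support coordinates and $(1+o(1))(p-k)/B$ other coordinates, and we assume this holds. By induction, a call with forbidden set $F$ reads no entry of $X$ or $z^0$ in a block of $F$.

Let $M_l=M(s+u_l)=p^{\chi+o(1)}$. Fix $\delta>0$ with $(1-6\delta)(1+\varepsilon)\ge1+\varepsilon/2$. We call an output $w$ of Weights$(C,F,l)$ *good* if
$$\langle w,v_C\rangle\ge(1-\delta)M_l/B\quad\text{and}\quad\|w\|^2\le(1+\delta)\langle w,v_C\rangle .$$
We call an output $b$ of Labels$(I,F,l)$ *good* if $\langle b,y_I\rangle\ge\sqrt{(1-4\delta)n_0aM_l}$.

**Scores.** Consider Score$(C,F,l+1)$, and condition on all noise outside column block $C$. This fixes the unit vectors $b_I$ that it receives. Its output is
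$$\omega'v_C+g,\qquad\omega'=\sqrt{a/|\mathcal R|}\,\sum_{I\in\mathcal R}\langle b_I,y_I\rangle,$$
with $g$ independent of $z^0_C$. If all $b_I$ are good, then $\omega'>0$, and Lemma 1 gives
$$\omega'^2\ge(1-5\delta)na^2M_l\ge(1+\varepsilon/2)\frac{e^{\kappa u_l-1}}{\kappa}\ge u_{l+1}.\tag{3}$$
For $l=0$ the last inequality follows from $u_1\le1/(e\kappa)$. For $l\ge1$ it follows from $e^{x-1}\ge x$.

**Weights.** Consider Weights$(C,F,l)$, put $S=s+u_l$, and condition as before. If $l\ge1$, assume that its Score call received good inputs. By (3), $z=\omega v_C+g$ with $\omega\ge\sqrt S$. For a scalar $g$, define
$$T_\omega=\sqrt S(\omega+g)-S/2-h,\qquad T'_\omega=-\sqrt S(\omega+g)-S/2-h,\qquad T=T_{\sqrt S},$$
and put $\bar M=(k/B)\,\mathbb E\sigma(T_\omega)\ge M_l/B$.

On a support coordinate, $v_jw_j$ is distributed as $\sigma(T_\omega)-\sigma(T_\omega')$. We have $\mathbb E\sigma(T'_\omega)\le\mathbb Ee^{T'_\omega}\le e^{-S-h}$, whereas $\mathbb E\sigma(T)\ge\sigma(-h)/2\ge e^{-h}/4$. Consequently
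$$\mathbb E\langle w,v_C\rangle=(1+o(1))\bar M .$$

Off the support, a Gaussian change of measure gives
$$\mathbb Ew_j^2\le2\,\mathbb E\sigma(T_0)^2=2e^{-h}\,\mathbb E\big[\sigma(T)^2e^{-T}\big]=\frac k{p-k}\,\mathbb E\sigma'(T),$$
where $\sigma'=\sigma-\sigma^2$. Hence
$$\mathbb E\|w\|^2\le(1+o(1))\frac kB\big(\mathbb E\sigma(T_\omega)^2+\mathbb E\sigma'(T)\big)+o(\bar M).$$
There are two cases.

- If $\mathbb ET_\omega\le0$, then $\mathbb E\sigma'(T)\le\mathbb E\sigma'(T_\omega)$. Indeed, $\mathbb ET\le\mathbb ET_\omega$, and the convolution of $\sigma'$ with a centered Gaussian density is even and log-concave.
- If $\mathbb ET_\omega>0$, then $\mathbb E\sigma(T_\omega)\ge1/2$, while $\mathbb E\sigma'(T)\le M_l/k=o(1)$.

In both cases $\mathbb E\|w\|^2\le(1+o(1))\bar M$, uniformly in $\omega$. The entries of $w$ are independent and lie in $[-1,1]$, so $\langle w,v_C\rangle$ and $\|w\|^2$ both have variance at most $\mathbb E\|w\|^2$. By Chebyshev's inequality, $w$ is good except with probability $O(1/\bar M)\le p^{-\chi+o(1)}$.

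**Labels.** Consider Labels$(I,F,l)$, and condition on all noise outside row block $I$. This fixes its inputs, which we assume are good. Let $w$ be their concatenation, extended by zeros. The output is the unit vector along $\omega y_I+g$, where $\omega=\sqrt a\langle w,v\rangle/\|w\|>0$ and
$$\omega^2\ge\frac{a\langle w,v\rangle}{1+\delta}\ge(1-3\delta)aM_l\triangleq\omega_0^2 .$$
The ratio $\langle\omega y_I+g,y_I\rangle/\|\omega y_I+g\|$ is nondecreasing in $\omega$, so we may evaluate it at $\omega_0$. There the numerator is $n_0\omega_0+\langle g,y_I\rangle$, and the denominator is at most $\sqrt{n_0}\,\omega_0+\|g\|$. We have $\omega_0=o(1)$ and $n_0\omega_0^2=\Omega(k/B)$. By Chebyshev's inequality, the output is good except with probability $O(B/k)$.

**Conclusion.** For each call to Weights or Labels, the probability that it is bad while all such calls below it are good is at most $p^{-\chi+o(1)}$. A union bound shows that w.h.p. all of them are good. By (3) with $l=l_*$, each final score is then $\omega'v_C+g$ with $\omega'^2\ge e^{\kappa U-1}/\kappa\ge16\log p$. W.h.p. all $p$ noise entries are smaller than $2\sqrt{\log p}$ in absolute value, and so $\hat v=v$. $\blacksquare$

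### A non-asymptotic low-degree bound

Under the product prior, let $\pi_S\triangleq\mathbb P(v_1\ne0\mid\sqrt Sv_1+g)$.

**Theorem A.1.** *Let $u>0$, $\delta\in(0,1]$, $0<K\le1/a$ and $Q\triangleq p\,\mathbb E\pi_{s+u}^2$. Suppose that*
$$(1+\delta)\Big(Q+\frac{2(D+1)}\delta\Big)\le K,\qquad(1+\delta)\Big((n+1)a^2K+\frac{2(D+1)}{\delta K}\Big)\le u.\tag{4}$$
*Then $\mathrm{Corr}_D^2(y_0)\le aK$, and $\mathrm{Corr}_D^2(v_1)$ and $\mathrm{Corr}_D^2(v_1^2)$ are at most $Q/k$.*

*Proof.* Regard the rows and columns of $X$ as the two sides of a complete bipartite graph. Vertex $i$ carries a hidden variable $\theta_i$, which is $y_i$ for a row and $v_i$ for a column. Given $\mathcal D_{\rm l}$, these variables are independent, and the law of $v_j$ depends only on $z_j^0$. Write $\mathbb E'$ for expectation given $\mathcal D_{\rm l}$. The target is $x=\theta_o^{m_o}$ for a root vertex $o$ and $m_o\in\{1,2\}$.

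**Step 1: Certificates.** Let $\tau=(\tau_{ij})$ be formal variables indexed by the undirected edges, and put
$$\mathcal E(\tau)=\exp\Big(\sqrt a\sum_{\{i,j\}}\tau_{ij}\theta_i\theta_j\Big).$$
Write $\equiv$ for equality of all coefficients of total degree at most $D$. Let $\mathrm{He}_\zeta$ be the multivariate Hermite polynomials, normalized so that $\mathbb E\,\mathrm{He}_\zeta(Z)^2=\zeta!$. Integrating over $Z$ gives
$$\mathbb E_Z\big[\mathrm{He}_\zeta(Z)\,e^{\langle\tau,X\rangle-\|\tau\|^2/2}\big]=\tau^\zeta\mathcal E(\tau).$$
The coefficients of $e^{\langle\tau,X\rangle-\|\tau\|^2/2}$ of degree at most $D$ span the polynomials in $X$ of degree at most $D$.

Suppose a polynomial $G(\tau)=\sum_\zeta G_\zeta\tau^\zeta$, with coefficients depending on $(\theta,z^0)$, satisfies
$$\mathbb E'[G\mathcal E]\equiv\mathbb E'[x\mathcal E].\tag{5}$$
Then $\Psi=\sum_\zeta G_\zeta\mathrm{He}_\zeta(Z)$ satisfies $\mathbb E'[\Psi f]=\mathbb E'[xf]$ for all $f\in\mathcal F_D$. By Cauchy–Schwarz,
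$$\mathrm{Corr}_D^2(x)\ \mathbb Ex^2\le\mathbb E\Psi^2=\sum_\zeta\zeta!\ \mathbb EG_\zeta^2.\tag{6}$$

**Step 2: One vertex.** Set $\rho_i=u$ for a column and $\rho_i=aK$ for a row. For $m\ge1$ and $d\ge0$, let $w=\sqrt{\rho_i}\,\theta_i+g$ with fresh noise $g$, and define
$$\phi(w)=\mathbb E'[\theta_i^m\mid w],\qquad c_{i,m,d}=\rho_i^{-d/2}\,\mathbb E_g\big[\phi(\sqrt{\rho_i}\,\theta_i+g)\,\mathrm{He}_d(g)\big].$$
The variable $c_{i,m,d}$ depends only on $\theta_i$ and, for a column, on $z^0_i$. As power series in a scalar $t$,
$$\mathbb E'\big[\theta_i^me^{t\theta_i}\big]=\mathbb E'\Big[\sum_{d\ge0}c_{i,m,d}\frac{t^d}{d!}\,e^{t\theta_i}\Big].\tag{7}$$
Indeed, both sides equal $\mathbb E'[\phi(w)\exp(tw/\sqrt{\rho_i}-t^2/(2\rho_i))]$. For the left side use the tower property, and for the right side use the Hermite generating function.

Parseval's identity gives
$$\sum_{d\ge0}\frac{\rho_i^d}{d!}\,\mathbb Ec_{i,m,d}^2=\mathbb E\phi(w)^2\le b(i,m)\triangleq\begin{cases}Q/p,&i\text{ a column},\\ aK,&i\text{ a row, }m\text{ odd},\\1,&i\text{ a row, }m\text{ even}.\end{cases}\tag{8}$$
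For a column, the pair $(z^0_i,w)$ is equivalent to one observation at signal-to-noise ratio $s+u$, and $|\phi|$ is at most the posterior probability that $v_i\ne0$. For a row with $m$ odd, $\mathbb E\phi^2=q(aK)\le aK$.

**Step 3: Exploration.** A *history* $H$ consists of a set of explored vertices, each with an ordered list of vertices from the opposite side. Repetitions are allowed, and each list entry is a directed edge. A vertex is *reached* if it is the root or the head of an edge. It is *active* if it is reached but unexplored. Its exponent $m_i$ is its in-degree, plus the initial exponent in the case of the root.

Initially only the root is active. To form a child of $H$, take the first active vertex in a fixed ordering, mark it explored, and give it any list, possibly empty, that keeps the total number of edges at most $D$. A history with no active vertex is *complete*. Every branch becomes complete within $D+1$ steps.

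For an explored vertex, let $d_i$ be the length of its list and $m_i'$ its exponent at the time it was explored. Define
$$G_H=\prod_{\text{edges }i\to j}\sqrt a\,\tau_{ij}\ \prod_{i\text{ active}}\theta_i^{m_i}\ \prod_{i\text{ explored}}\frac{c_{i,m_i',d_i}}{d_i!}\,\theta_i^{m_i-m_i'} .$$
The initial history has $G_H=x$.

Let $i$ be the next vertex to be explored. The product $G_H\mathcal E$ depends on $\theta_i$ only through $\theta_i^{m_i}e^{t\theta_i}$, where $t=\sqrt a\sum_j\tau_{ij}\theta_j$. Apply (7) conditionally on the other hidden variables, and expand $t^d$ as a sum over ordered lists. This gives
$$\mathbb E'[G_H\mathcal E]\equiv\sum_{H'\text{ child of }H}\mathbb E'[G_{H'}\mathcal E].$$
Hence $G=\sum_{H\text{ complete}}G_H$ satisfies (5).

**Step 4: Histories with the same graph.** Let $\zeta(H)$ be the undirected multigraph of a complete history, and let $|\zeta|$ be its number of edges. Since $|\theta_i|\le1$, Cauchy–Schwarz gives
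$$\zeta!\,G_\zeta^2\le\Big(\sum_{H:\,\zeta(H)=\zeta}\frac{\zeta!}{\prod_id_i!}\Big)\Big(\sum_{H:\,\zeta(H)=\zeta}a^{|\zeta|}\prod_i\frac{c_{i,m_i',d_i}^2}{d_i!}\Big).\tag{9}$$
A complete history is determined by its lists. A directed multigraph with multiplicities $N_{i\to j}$ therefore arises from at most $\prod_id_i!/\prod N_{i\to j}!$ histories. It also corresponds to exactly $\zeta!/\prod N_{i\to j}!$ orientations of the edges of $\zeta$, when these edges are regarded as distinguishable. So the first factor in (9) is at most the number of orientations in which every vertex is reachable from the root.

Each such orientation contains a spanning tree directed away from the root. Let $\Delta$ be the number of edges outside a spanning tree of $\zeta$. The orientation is determined by the $\Delta$ remaining edges and their directions. The first factor is thus at most
$$\binom{|\zeta|}{\Delta}2^\Delta\le(1+\delta)^{|\zeta|}(2/\delta)^\Delta .$$

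Create each list one entry at a time, and call an edge a *repeat* if its head was already reached. Every other edge reaches a new vertex, so there are exactly $\Delta$ repeats. The variables $c_{i,m,d}$ are independent across vertices. Therefore
$$\mathbb E\Psi^2\le\sum_{H\text{ complete}}\mathrm{wt}(H),$$
where, for any history, complete or not,
$$\mathrm{wt}(H)\triangleq\big((1+\delta)a\big)^{\#\text{edges}}\Big(\frac2\delta\Big)^{\#\text{repeats}}\prod_{i\text{ explored}}\frac{\mathbb Ec_{i,m_i',d_i}^2}{d_i!}\prod_{i\text{ active}}b(i,m_i).$$

**Step 5: The total weight does not increase.** Suppose vertex $i$ is being explored, and set aside its own factor in the weight. Appending $j$ to its list multiplies the remaining factors by $(1+\delta)a$ times

- $b(j,1)$, if $j$ is not yet reached;
- at most $2/\delta$, if $j$ is a reached column;
- at most $2/(\delta aK)$, if $j$ is a reached row.

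At most $D+1$ vertices are reached. If $i$ is a row, these multipliers sum over $j$ to at most $(1+\delta)a\,(Q+2(D+1)/\delta)$. If $i$ is a column, they sum to at most $(1+\delta)\big((n+1)a^2K+2(D+1)/(\delta K)\big)$. By (4), the sum is at most $\rho_i$ in both cases, whatever the earlier entries of the list were. With (8), this gives
$$\sum_{H'\text{ child of }H}\mathrm{wt}(H')\le\frac{\mathrm{wt}(H)}{b(i,m_i)}\sum_{d\ge0}\frac{\rho_i^d}{d!}\,\mathbb Ec_{i,m_i,d}^2\le\mathrm{wt}(H).$$
Thus $\mathbb E\Psi^2$ is at most the weight of the initial history. That weight is $aK$ for $x=y_0$ and $Q/p$ for $x\in\{v_1,v_1^2\}$. Since $\mathbb Ex^2$ equals $1$ and $k/p$ respectively, (6) completes the proof. $\blacksquare$

### Proof of Theorem 3

We have $M(s)\to\infty$ and $D=o(M(s))$. Choose $\delta\to0$ slowly enough that $(D+1)/\delta=o(M(s))$. Put $u=1/\kappa$ and
$$K=(1+\delta)\Big((1+4e^{-s})M(s+u)+\frac{2(D+1)}\delta\Big).$$
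Lemma B.2 gives the first condition in (4). By Lemma 1, $K=(e+o(1))M(s)$, so $aK=o(1)$. Also,
$$(n+1)a^2K\le(1-\varepsilon+o(1))/\kappa,\qquad\frac{D+1}{\delta K}=o(1).$$
Hence the second condition holds for large $p$. The claim follows from Theorem A.1 and $Q\le K$. $\blacksquare$

## B Auxiliary Lemmas and Proofs

### Proof of Lemma 1

Put $S=s+u$ and $r_S=h/S-1/2=r+O(U/\log p)$. Then $M(S)=k\,\mathbb E\sigma(T)$ with $T\sim\mathcal N(-r_SS,S)$. All limits below are uniform in $0\le u\le U$.

Suppose $r<1$. Writing out the Gaussian density gives
$$\mathbb E\sigma(T)=\frac{e^{-(h-S/2)^2/(2S)}}{\sqrt{2\pi S}}\int\sigma(x)\,e^{-r_Sx-x^2/(2S)}\,dx .$$
Since $0<r<1$, dominated convergence shows that the integral tends to $\int\sigma(x)e^{-rx}dx=\pi/\sin(\pi r)$. The derivative of $-(h-S/2)^2/(2S)$ with respect to $S$ is $r_S(1+r_S)/2=\kappa+O(U/\log p)$. Both claims follow because $U^2=o(\log p)$.

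Suppose $r\ge1$, so that $\kappa=1$. The identity $\sigma(T)=e^T\sigma(-T)$ and a change of measure give
$$\mathbb E\sigma(T)=e^{S-h}\ \mathbb E\,\sigma\big((r_S-1)S+\sqrt Sg\big).$$
The last expectation tends to $1$ if $r>1$. It tends to $1/2$ if $r=1$, because then $(r_S-1)\sqrt S\to0$. Finally, $ke^{-h}=(1+o(1))k^2/(2p)$. $\blacksquare$

**Lemma B.1.** *Let $n=(\nu+o(1))k\log p$, and let the signal $v\in\{0,\pm1\}^p$ satisfy $|v|/k\to\varphi\in(0,1]$. Fix $\xi$ with*
$$1-\alpha<\xi<A\triangleq\beta+\nu J(\varphi\lambda)/\varphi .$$
*With $\Lambda$ as in (2), let $\hat v$ maximize $\Lambda_\xi(w)\triangleq\Lambda(w)-\xi|w|\log p$ over all $w\in\{0,\pm1\}^p$ supported in a given set that contains $\operatorname{supp}v$. Then w.h.p. $\hat v$ and $v$ differ in $O(k/\sqrt{\log p})$ coordinates.*

*Proof.* Let $\Omega=\operatorname{supp}v$. Let $w_\Omega$ be $w$ with its entries outside $\Omega$ set to zero, and put $d(w)=|w|-|w_\Omega|$.

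The columns outside $\Omega$ are pure noise, and $\mathbb E\cosh(x+\sqrt tg)=e^{t/2}\cosh x$. Integrating over these columns gives $\mathbb E\,e^{\Lambda(w)-\Lambda(w_\Omega)}=1$. Fix $\xi'\in(1-\alpha,\xi)$. For large $p$,
$$\mathbb E\sum_we^{\Lambda(w)-\Lambda(w_\Omega)}p^{-\xi'd(w)}\le3^{|v|}(1+2p^{-\xi'})^p\le e^{2k}.$$
By Markov's inequality, w.h.p. every $w$ satisfies
$$\Lambda_\xi(w)\le\Lambda_\xi(w_\Omega)-(\xi-\xi')\,d(w)\log p+3k.\tag{10}$$

Next, let $w$ be supported in $\Omega$, with $N(w)$ entries of the wrong sign. The function $x\mapsto\mathbb E\log\cosh(x+\sqrt tg)$ is even and convex, and $|\langle w,v\rangle|\le|w|$. Together with the convexity of $J$, this gives
$$\mathbb E\Lambda(w)\le\frac{s|w|}2-2sN(w)+nJ(a|w|)\le\frac{|w|}{|v|}\,\mathbb E\Lambda(v)-2sN(w).$$
Since $\mathbb E\Lambda(v)=(A+o(1))|v|\log p$,
$$\mathbb E\Lambda_\xi(v)-\mathbb E\Lambda_\xi(w)\ge(A-\xi-o(1))(|v|-|w|)\log p+2sN(w).\tag{11}$$

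Given $y$, the variable $\Lambda(w)$ is a Lipschitz function of the Gaussian noise, with squared constant at most $(s+na)|v|=O(k\log p)$. Its mean does not depend on $y$. By Gaussian concentration and a union bound, w.h.p. all $3^{|v|}$ such variables lie within $O(k\sqrt{\log p})$ of their means.

Combining this with (10), (11) and $\Lambda_\xi(\hat v)\ge\Lambda_\xi(v)$ yields
$$d(\hat v)+(|v|-|\hat v_\Omega|)+N(\hat v_\Omega)=O(k/\sqrt{\log p}).$$
The left side is the number of coordinates in which $\hat v$ and $v$ differ. $\blacksquare$

**Lemma B.2.** *If $h\ge0$, then $p\,\mathbb E\pi_S^2\le(1+4e^{-S})M(S)$.*

*Proof.* For the observation $z=\sqrt Sv_1+g$, put $T_\pm=\pm\sqrt Sz-S/2-h$. By Bayes' rule,
$$\pi_S=\frac{e^{T_+}+e^{T_-}}{1+e^{T_+}+e^{T_-}}\le\sigma(T_+)+e^{T_-}.$$
The tower property and symmetry give
$$p\,\mathbb E\pi_S^2=k\,\mathbb E[\pi_S\mid v_1=1]\le M(S)+ke^{-S-h}.$$
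Finally, $M(S)\ge k\,\sigma(-h)/2\ge ke^{-h}/4$. $\blacksquare$
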